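# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL VISCOSITY SUBGRADIENT EXTRAGRADIENT ALGORITHM UNDER CONDITION (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbas and Iqbal proposed an inertial viscosity subgradient extragradient algorithm in a real Hilbert space. It seeks a solution of a variational inequality with a monotone Lipschitz operator that is also a fixed point of a mapping satisfying Suzuki's Condition (C). We give a short, self-contained proof of their strong convergence theorem under its original hypotheses. The proof averages the iterates with the weights supplied by the viscosity recursion. It needs neither asymptotic regularity nor Maingé's case analysis, and it avoids a gap in the published argument. It also covers their Tseng-type algorithm when the relaxation parameters lie in $(0,1]$ and have a positive limit. Examples show that these two restrictions cannot be omitted.

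**Keywords.** Variational inequality; Subgradient extragradient method; Viscosity method; Condition (C); Weighted mean.

## 1. INTRODUCTION

Let $E$ be a real Hilbert space, $C\subset E$ a nonempty closed convex set, and $\mathscr A:E\to E$ a monotone Lipschitz operator. The variational inequality problem asks for $x^*\in C$ with
$$\langle \mathscr Ax^*,v-x^*\rangle\ge0,\qquad\forall\,v\in C. \tag{1.1}$$
We write $VI(C,\mathscr A)$ for its solution set. Korpelevich's extragradient method [8],
$$y_n=P_C(x_n-\lambda\mathscr Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda\mathscr Ay_n),$$
projects twice onto $C$ in each step. Censor, Gibali and Reich [7] replaced the second projection by a projection onto a half-space, and Tseng [19] replaced it by an explicit correction. These steps are often combined with inertial extrapolation [2] and with the viscosity method [12].

Suppose that the solution must also belong to the fixed point set $F(T)$ of a mapping $T:E\to E$. Strongly convergent methods for this problem were given by Kraikaew and Saejung [9], Thong and Hieu [18], and Tan, Liu and Qin [17]. All of them contain a relaxation step. In [17, 18], the extragradient point $z_n$ is sent to $(1-\beta_n)z_n+\beta_nTz_n$. For quasi-nonexpansive $T$, this puts the term $\beta_n(1-\beta_n)\|z_n-Tz_n\|^2$ into the basic estimate and so controls the fixed point residual.

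The main theorem of Abbas and Iqbal [1, Theorem 3.1] concerns the unrelaxed update
$$x_{n+1}=\alpha_nfz_n+(1-\alpha_n)Tz_n,$$
where $f$ is a contraction and $T$ satisfies Suzuki's Condition (C) [14]. The residual term is now absent, and the arguments for relaxed methods do not carry over (see Example 4.1). The proof in [1] uses two demiclosedness lemmas, Xu's lemma [21], and Maingé's lemma [10] with its two cases. Its longest step aims to show that $\|x_{n+1}-x_n\|\to0$, and that step has a gap. The recursion following [1, (3.23)] contains the additive constant $\lambda_0\sup_n(\|\mathscr Ay_n\|+\|\mathscr Ay_{n+1}\|)$ where Xu's lemma requires a summable error. We know of no other proof of the theorem.

We prove the theorem at full strength without this step and without those four lemmas. Summing the basic estimate bounds $\|x_{N+1}-p\|^2$, where $p$ is the expected limit, in terms of a weighted mean of the iterates. It is therefore enough to locate the weak cluster points of the *means*. This is easier than locating those of the iterates, because the means are asymptotically unaffected by the shift $n\mapsto n+1$.

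Averaging a telescoping inequality is the method of Baillon's ergodic theorem [4], extended to general weights by Brézis and Browder [5]. For variational inequalities, averaging goes back to Bruck [6]. The link between Halpern's iteration and ergodic means appears in Wittmann [20], and Shioji and Takahashi [13] studied that iteration using Banach limits together with asymptotic regularity. What we add is the use of the recursion's own weights in place of asymptotic regularity, and Lemma 2.1, which adapts the ergodic argument to Condition (C).

Section 2 proves two elementary lemmas. Section 3 proves the main theorem and then a corrected form of its Tseng-type companion [1, Theorem 3.2], with relaxation parameters in $(0,1]$ tending to a positive limit. Section 4 gives examples concerning the hypotheses.

## 2. PRELIMINARIES

A mapping $T:E\to E$ is called:

1. monotone if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
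2. $L$-Lipschitz if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$ (nonexpansive if $L=1$, a contraction if $L<1$);
3. a mapping satisfying Condition (C) if $\frac12\|x-Tx\|\le\|x-y\|$ implies $\|Tx-Ty\|\le\|x-y\|$.

The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and
$$u=P_Kx\iff u\in K\ \text{ and }\ \langle x-u,v-u\rangle\le0\ \text{ for all }v\in K. \tag{2.1}$$
For monotone continuous $\mathscr A$ we have Minty's description [11]
$$VI(C,\mathscr A)=\{q\in C:\langle\mathscr Av,q-v\rangle\le0\ \text{ for all }v\in C\}. \tag{2.2}$$
The inclusion $\subset$ follows from monotonicity. For the converse, replace $v$ by $q+t(v-q)$, divide by $t$, and let $t\downarrow0$. In particular, $VI(C,\mathscr A)$ is closed and convex.

Given $T:E\to E$ and $v\in E$, put
$$h_v(x)=\|x-Tv\|^2-\|x-v\|^2 .$$
This is a continuous *affine* function of $x$, and $h_v(v)=\|v-Tv\|^2$.

**Lemma 2.1.** *Let $T:E\to E$ satisfy Condition (C), with $F(T)\ne\emptyset$.*

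1. *$\|Tx-Tv\|^2\le\|x-v\|^2+6\|v-Tv\|^2$ for all $x,v\in E$. In particular, $\|Tx-p\|\le\|x-p\|$ for $p\in F(T)$.*
2. *$F(T)$ is closed and convex.*
3. *If $h_v(q)\le6\|v-Tv\|^2$ for all $v\in E$, then $q\in F(T)$.*

*Proof.* (1) Put $r=\|v-Tv\|$ and $s=\|x-v\|$. If $s\ge r/2$, Condition (C) applies directly. Let $s<r/2$. Condition (C) for the pair $v,Tv$ gives $\|Tv-T^2v\|\le r$. Since $\|Tv-x\|>r/2$, it also applies to the pair $Tv,x$, and gives $\|T^2v-Tx\|\le\|Tv-x\|\le r+s$. Hence
$$\|Tx-Tv\|^2\le(s+2r)^2\le s^2+6r^2.$$

(2) If $u\in F(T)$, then $h_v(u)\le0$ for all $v$ by (1). The converse follows by taking $v=u$. So $F(T)$ is the intersection of the closed convex sets $\{h_v\le0\}$.

(3) Let $u=P_{F(T)}q$ and $v=\frac17q+\frac67u$. Then
$$\|v-Tv\|^2=h_v(v)=\tfrac17h_v(q)+\tfrac67h_v(u)\le\tfrac67\|v-Tv\|^2,$$
so $v\in F(T)$. Therefore $\|q-u\|\le\|q-v\|=\frac67\|q-u\|$, and $q=u$. □

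The dichotomy used in (1) is Suzuki's [14]. The inequalities in (2) define the attractive points of Takahashi and Takeuchi [16]. Those in (3), with a constant in $[0,1]$ in place of $6$, define acute points; see [3].

Next, let $\{\theta_n\}\subset(0,1)$. Put $\pi_0=1$ and
$$\pi_n=\prod_{i=1}^n(1-\theta_i)^{-1},\qquad \omega_n=\theta_n\pi_n=\pi_n-\pi_{n-1},\qquad W_N=\sum_{n=1}^N\omega_n=\pi_N-1.$$
For a sequence $\{\xi_n\}$ in $\mathbb R$ or in $E$, define the weighted mean
$$M_N[\xi_n]=\frac1{W_N}\sum_{n=1}^N\omega_n\xi_n .$$

**Lemma 2.2.** *Suppose that $\theta_n\to0$, $\sum\theta_n=\infty$ and $\theta_n/\theta_{n+1}\to1$. The following hold as $N\to\infty$.*

1. *If $\xi_n\to0$, then $M_N[\xi_n]\to0$.*
2. *If $\{\xi_n\}$ is bounded, then $M_N[\xi_{n+1}-\xi_n]\to0$.*
3. *If $a_n\ge0$ and $a_{n+1}\le(1-\theta_n)a_n+\theta_n\xi_n$ for all $n$, with $\xi_n$ real, then $a_{N+1}\le M_N[\xi_n]+o(1)$.*

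*Proof.* Since $\sum\theta_n=\infty$, we have $W_N\to\infty$, which gives (1). With $\omega_0=0$, summation by parts yields
$$M_N[\xi_{n+1}-\xi_n]=\frac{\omega_N}{W_N}\,\xi_{N+1}+M_N\Big[\Big(\frac{\omega_{n-1}}{\omega_n}-1\Big)\xi_n\Big].$$
Here $\omega_N/W_N=\theta_N\pi_N/(\pi_N-1)\to0$ and $\omega_{n-1}/\omega_n=(1-\theta_n)\theta_{n-1}/\theta_n\to1$. So (2) follows from (1).

For (3), multiply the hypothesis by $\pi_n$ to get $\pi_na_{n+1}\le\pi_{n-1}a_n+\omega_n\xi_n$. Summing gives $W_Na_{N+1}\le\pi_Na_{N+1}\le a_1+W_NM_N[\xi_n]$. Divide by $W_N$. □

## 3. MAIN RESULTS

We work in the setting of [1]. The operator $\mathscr A:E\to E$ is monotone and $L$-Lipschitz, $T:E\to E$ satisfies Condition (C), $S:E\to E$ is nonexpansive, and
$$\Omega=F(T)\cap VI(C,\mathscr A)\ne\emptyset.$$
The mapping $f:E\to E$ is a contraction with constant $k\in(0,1)$, as is assumed tacitly in [1].

By (2.2) and Lemma 2.1(2), $\Omega$ is closed and convex. Let $p$ be the unique fixed point of the contraction $P_\Omega\circ f$. By (2.1),
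$$\langle fp-p,q-p\rangle\le0,\qquad\forall\,q\in\Omega. \tag{3.1}$$

### 3.1. The subgradient extragradient algorithm

The following is Algorithm 1 of [1], with the initial step size indexed by $1$.

> **Algorithm 1**
>
> **Initialization:** Choose $\mu\in(0,1)$, $\lambda_1>0$, $\gamma_n\ge0$, $\alpha_n\in(0,1)$ and $x_0,x_1\in E$. For $n\ge1$, perform the following steps.
>
> **Step 1:** $w_n=x_n+\gamma_n(Sx_n-Sx_{n-1})$ and $y_n=P_C(w_n-\lambda_n\mathscr Aw_n)$.
>
> **Step 2:** $z_n=P_{C_n}(w_n-\lambda_n\mathscr Ay_n)$, where $C_n=\{x\in E:\langle w_n-\lambda_n\mathscr Aw_n-y_n,x-y_n\rangle\le0\}$.
>
> **Step 3:** $x_{n+1}=\alpha_nfz_n+(1-\alpha_n)Tz_n$, and
> $$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|w_n-y_n\|}{\|\mathscr Aw_n-\mathscr Ay_n\|},\lambda_n\Big\},&\mathscr Aw_n\ne\mathscr Ay_n,\\[2mm] \lambda_n,&\text{otherwise.}\end{cases}\tag{3.2}$$

Write $d_n=\|w_n-y_n\|$ and $\lambda=\min\{\lambda_1,\mu/L\}$, and fix $\nu\in(\mu,1)$. The next lemma collects the standard one-step estimates (compare [7, 9, 18]). We include their proof.

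**Lemma 3.1.** *For all sufficiently large $n$, the iterates of Algorithm 1 satisfy $\|z_n-y_n\|\le d_n$ and*
$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\nu^2)d_n^2, \tag{3.3}$$
$$\langle\mathscr Av,y_n-v\rangle\le\frac2\lambda\,d_n\|y_n-v\|,\qquad\forall\,v\in C. \tag{3.4}$$

*Proof.* Put $e_n=\lambda_n(\mathscr Aw_n-\mathscr Ay_n)$. By (3.2), $\{\lambda_n\}$ is nonincreasing and bounded below by $\lambda$, so $\lambda_n/\lambda_{n+1}\to1$. Thus, for large $n$,
$$\|e_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}d_n\le\nu d_n.$$
By (2.1), $C\subset C_n$. The inequality defining $C_n$ can be written as
$$\lambda_n\langle\mathscr Ay_n,y_n-v\rangle\le\langle y_n-w_n+e_n,v-y_n\rangle,\qquad\forall\,v\in C_n. \tag{3.5}$$
Together with monotonicity, this gives (3.4). Also $y_n=P_{C_n}(w_n-\lambda_n\mathscr Aw_n)$ by (2.1), so $\|z_n-y_n\|\le\|e_n\|\le d_n$.

Since $p\in C_n$, (2.1) gives $\langle z_n-w_n,z_n-p\rangle\le\lambda_n\langle\mathscr Ay_n,p-z_n\rangle$. By (2.2), $\langle\mathscr Ay_n,p-y_n\rangle\le0$. Hence (3.5) with $v=z_n$ yields
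$$\langle z_n-w_n,z_n-p\rangle\le\langle y_n-w_n+e_n,z_n-y_n\rangle. \tag{3.6}$$
Expanding the inner products, we obtain
$$\|z_n-p\|^2-\|w_n-p\|^2+d_n^2\le2\langle e_n,z_n-y_n\rangle-\|z_n-y_n\|^2\le\|e_n\|^2\le\nu^2d_n^2,$$
which is (3.3). □

**Theorem 3.1** ([1, Theorem 3.1]). *In the setting above, suppose that*

1. $\alpha_n\to0$,
2. $\sum_{n=1}^\infty\alpha_n=\infty$,
3. $\alpha_n/\alpha_{n+1}\to1$,
4. $\frac{\gamma_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$.

*Then the iterates $x_n$ of Algorithm 1 converge strongly to the point $p=P_\Omega fp\in\Omega$.*

*Proof.* After discarding finitely many terms, we may assume that the estimates of Lemma 3.1 hold for all $n\ge1$. Put $\theta_n=(1-k)\alpha_n$ and let $M_N$ be the corresponding means. By conditions (1)–(3), Lemma 2.2 applies. By condition (4), $\|w_n-x_n\|=o(\theta_n)$.

**Claim 1.** *The iterates are bounded.*

Since $\|Tz_n-p\|\le\|z_n-p\|$, we have
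$$\|x_{n+1}-p-\alpha_n(fp-p)\|=\|\alpha_n(fz_n-fp)+(1-\alpha_n)(Tz_n-p)\|\le(1-\theta_n)\|z_n-p\|. \tag{3.7}$$
By (3.3), $\|z_n-p\|\le\|x_n-p\|+o(\theta_n)$. So there is a constant $R$ with
$$\|x_{n+1}-p\|\le(1-\theta_n)\|x_n-p\|+\theta_nR,$$
and induction gives $\|x_n-p\|\le\max\{\|x_1-p\|,R\}$. Then $w_n$ is bounded, and by (3.3) so are $z_n$, $d_n$, $y_n$, $fz_n$ and $Tz_n$.

**Claim 2.** *Put $\bar x_N=M_N[x_n]$. Then $M_N[d_n]\to0$ and*
$$\|x_{N+1}-p\|^2\le\frac2{1-k}\langle fp-p,\bar x_N-p\rangle+o(1). \tag{3.8}$$

Let $c=k(1-\nu^2)$. We use $\|x\|^2\le\|x-u\|^2+2\langle u,x\rangle$ with (3.7), and then (3.3) with $1-\theta_n\ge k$:
$$\begin{aligned}\|x_{n+1}-p\|^2&\le(1-\theta_n)\|z_n-p\|^2+2\alpha_n\langle fp-p,x_{n+1}-p\rangle\\&\le(1-\theta_n)\|x_n-p\|^2+\theta_n\Big(\frac2{1-k}\langle fp-p,x_{n+1}-p\rangle-c\,\frac{d_n^2}{\theta_n}+o(1)\Big).\end{aligned}$$
By Lemma 2.2(2), $M_N[x_{n+1}]-\bar x_N\to0$. So parts (3) and (1) of that lemma give
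$$\|x_{N+1}-p\|^2+c\,M_N[d_n^2/\theta_n]\le\frac2{1-k}\langle fp-p,\bar x_N-p\rangle+o(1).$$
This proves (3.8) and shows that $M_N[d_n^2/\theta_n]$ is bounded. By the Cauchy–Schwarz inequality,
$$M_N[d_n]^2\le M_N[\theta_n]\,M_N[d_n^2/\theta_n]\to0.$$

**Claim 3.** *Every weak cluster point $q$ of $\{\bar x_N\}$ lies in $\Omega$.*

Put $\varepsilon_n=d_n+\alpha_n$, so that $M_N[\varepsilon_n]\to0$. By Lemma 3.1 and Claim 1,
$$\|y_n-x_n\|+\|z_n-x_n\|+\|x_{n+1}-Tz_n\|=O(\varepsilon_n). \tag{3.9}$$
Thus $q$ is also a weak cluster point of the points $M_N[y_n]\in C$, and so $q\in C$. For $v\in C$, averaging (3.4) gives $\langle\mathscr Av,M_N[y_n]-v\rangle\le o(1)$. Hence $\langle\mathscr Av,q-v\rangle\le0$, and $q\in VI(C,\mathscr A)$ by (2.2).

Now fix $v\in E$ and apply Lemma 2.1(1) to $z_n$ and $v$. By (3.9) and boundedness,
$$\|x_{n+1}-Tv\|^2\le\|x_n-v\|^2+6\|v-Tv\|^2+O(\varepsilon_n).$$
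Equivalently,
$$h_v(x_n)-6\|v-Tv\|^2\le\|x_n-Tv\|^2-\|x_{n+1}-Tv\|^2+O(\varepsilon_n). \tag{3.10}$$
The mean of the right-hand side tends to $0$ by Lemma 2.2(2). Since $h_v$ is affine and continuous, $M_N[h_v(x_n)]=h_v(\bar x_N)$, and we obtain $h_v(q)\le6\|v-Tv\|^2$. As $v$ was arbitrary, Lemma 2.1(3) gives $q\in F(T)$.

**Claim 4.** *$x_n\to p$.*

The sequence $\{\bar x_N\}$ is bounded, so $\limsup_N\langle fp-p,\bar x_N-p\rangle=\langle fp-p,q-p\rangle$ for one of its weak cluster points $q$. This number is at most $0$ by Claim 3 and (3.1). Now (3.8) gives $x_n\to p$. □

### 3.2. The Tseng-type algorithm

The second method of [1] uses Tseng's correction and relaxes $T$.

> **Algorithm 2**
>
> **Initialization:** Choose the data of Algorithm 1 and numbers $\beta_n>0$.
>
> **Step 1:** Define $w_n$ and $y_n$ as in Algorithm 1.
>
> **Step 2:** $z_n=y_n-\lambda_n(\mathscr Ay_n-\mathscr Aw_n)$ and $t_n=(1-\beta_n)z_n+\beta_nTz_n$.
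>
> **Step 3:** $x_{n+1}=\alpha_nfz_n+(1-\alpha_n)t_n$, with $\lambda_{n+1}$ given by (3.2).

**Lemma 3.2.** *The conclusions of Lemma 3.1 hold for Algorithm 2.*

*Proof.* The bound $\|e_n\|\le\nu d_n$ and the inequalities (3.4) and (3.5) do not involve $z_n$, so they still hold. Now $z_n=y_n+e_n$, whence $\|z_n-y_n\|\le d_n$ for large $n$. By (2.2) and (3.5) with $v=p$, we have $0\le\langle z_n-w_n,p-y_n\rangle$. Since $z_n-w_n=y_n-w_n+e_n$, this is (3.6), and (3.3) follows as before. □

In [1, Theorem 3.2], the $\beta_n$ lie in an unspecified interval $(0,\beta)$ and satisfy $\sum|\beta_{n+1}-\beta_n|<\infty$, so they converge. That statement does not exclude the limit $0$ or values above $1$, and Example 4.2 shows that it can fail in either case. We therefore prove it in the following corrected form.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1, and let $\beta_n\in(0,1]$ with $\beta_n\to\beta_*>0$. Then the iterates $x_n$ of Algorithm 2 converge strongly to $p=P_\Omega fp$.*

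*Proof.* By convexity, $\|t_n-p\|\le\|z_n-p\|$. Using Lemma 3.2 and writing $t_n$ for $Tz_n$, we obtain Claims 1 and 2, the estimate (3.9), and the inclusion $q\in VI(C,\mathscr A)$ exactly as above.

Enlarge $\varepsilon_n$ to $d_n+\alpha_n+|\beta_n-\beta_*|$. Then still $M_N[\varepsilon_n]\to0$, and $x_{n+1}=(1-\beta_*)z_n+\beta_*Tz_n+O(\varepsilon_n)$. For fixed $v\in E$, convexity and Lemma 2.1(1) give
$$\|x_{n+1}-Tv\|^2\le(1-\beta_*)\|x_n-Tv\|^2+\beta_*\big(\|x_n-v\|^2+6\|v-Tv\|^2\big)+O(\varepsilon_n).$$
This is (3.10) with its left-hand side multiplied by $\beta_*>0$. Averaging gives $q\in F(T)$ as before, and Claim 4 is unchanged. □

## 4. EXAMPLES

In these examples the iterates can be computed exactly. Take $E=C=\mathbb R$, $\mathscr A=0$, $S=I$ and $\gamma_n=0$, so that $z_n=y_n=w_n=x_n$. In each case $T$ is nonexpansive and $\Omega=\{0\}$.

**Example 4.1.** Condition (3) cannot be omitted from Theorem 3.1. This phenomenon is known for Halpern's iteration; compare [15]. In Algorithm 1, let
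$$Tx=-x,\qquad f\equiv1,\qquad x_1=\frac12,\qquad \alpha_{2m-1}=\frac1{3m},\qquad\alpha_{2m}=\frac1{m+1}.$$
Conditions (1), (2) and (4) hold. Induction gives $x_{2m-1}=\frac12$ and $x_{2m}=\frac1{2m}-\frac12$, so $\{x_n\}$ diverges. The arguments for the relaxed methods in [9, 17, 18] require only (1) and (2) of $\{\alpha_n\}$, so they cannot by themselves yield Theorem 3.1. In our proof, condition (3) enters only through Lemma 2.2(2).

**Example 4.2.** In Algorithm 2, let $\alpha_n=1/(n+2)$, so that conditions (1)–(4) hold.

(a) Take $T=0$, $f\equiv1$, $\beta_n=1/(n+1)$ and $x_1=\frac12$. Then $x_{n+1}=(1+nx_n)/(n+2)$, so $x_n=\frac12\notin\Omega$ for all $n\ge1$.

(b) Take $Tx=-x$, $f=0$, $\beta_n=b>1$ and $x_1=1$. Then $x_{n+1}=(1-\alpha_n)(1-2b)x_n$, so $|x_n|\to\infty$.

In both cases $\sum|\beta_{n+1}-\beta_n|<\infty$. Hence neither $\beta_*>0$ nor $\beta_n\le1$ can be omitted from Theorem 3.2.
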